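# When Is Bandit Feedback Free in Online Boosting?

Claude

*Autonomous unpublished manuscript*

## Abstract

An online booster is given a full-information weak learner for linear losses over a convex body $\mathcal Y$, and observes one noisy loss value per round. We determine, in every dimension, the bodies on which it can keep the regret exponent of the weak learner. They are those whose small subsets nearly fit inside half-size copies of the body. For semialgebraic bodies we obtain a dichotomy: weak regret $\sqrt T$ yields optimal bandit regret $\tilde\Theta(\sqrt T)$ on polytopes and $\Theta(T^{2/3})$ on all others. The results are information-theoretic.

## 1 Introduction

Online boosting builds a strong online learner from copies of a weak one. In the regression model of Beygelzimer et al. [5], the weak learner predicts points of a convex set $\mathcal Y$ and sees each linear loss in full. A booster with full information inherits its regret rate.

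Brukhim and Hazan [6] studied what remains when the booster sees only noisy loss values. Their algorithm turns weak regret $\sqrt T$ into regret $T^{3/4}$, using $\sqrt T$ evaluations per round. Hazan and Singh [15] reached the same rate for linear losses with one evaluation. Without contexts there is no such drop, since bandit linear optimization has regret $\tilde O(\sqrt T)$ on every convex body [7, 9]. Is the drop caused by these reductions, or by the feedback itself?

For linear losses, the answer depends on the shape of $\mathcal Y$. Suppose that every small subset of $\mathcal Y$ lies in a half-size copy $\frac12c+\frac12\mathcal Y$ with $c\in\mathcal Y$. A rough estimate of the comparator's prediction then determines a point $c$ that accounts for half of it. Repeating this writes the comparator as a mixture in which the components that are hard to learn have small weight. Our main result is that an approximate form of this property is both sufficient and necessary.

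**Our results.** Let $\delta(\varepsilon)$ be the radius up to which the property holds with error $\varepsilon$ (Definition 2).

- **A characterization for every convex body.** Boosting with bandit feedback preserves all weak regret exponents if and only if $\delta(\varepsilon)=\varepsilon^{o(1)}$ (Theorem 6). No regularity of $\mathcal Y$ is assumed. The lower bound holds even for algorithms that know the function class.
- **Exact rates.** For semialgebraic bodies the only exponents are $1/2$ and $2/3$ (Theorem 10). General bodies attain every exponent between them. On the Euclidean ball, weak regret $T^\alpha$ is preserved exactly when $\alpha\ge3/4$ (Proposition 11).

*Table 1: Bandit regret when the full-information regret is $\sqrt T$.*

| Work | Prediction set | Losses | Values per round | Regret |
|---|---|---|---|---|
| [6] | convex | convex | $\sqrt T$ | $O(T^{3/4})$ |
| [15] | convex | linear | 1 | $O(T^{3/4})$ |
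| [12] | simplex | linear | 1 | $\tilde O(T^{2/3})$ |
| **Theorem 6** | convex | linear | 1 | $T^{1/2+o(1)}$ iff $\delta(\varepsilon)=\varepsilon^{o(1)}$ |
| **Theorem 10** | polytope | linear | 1 | $\tilde\Theta(\sqrt T)$ |
| **Theorem 10** | other semialgebraic | linear | 1 | $\Theta(T^{2/3})$ |

Our booster may use exponentially many weak learners, whereas those of [6, 15] are efficient. Its guarantee is in expectation, against an oblivious adversary.

**Paper outline.** Section 2 gives the model and the booster. Section 3 gives the characterization, and Section 4 the exact rates. Deferred proofs are in the appendices.

### 1.1 Related work

**The price of bandit information.** Bandit feedback preserves the exponent $1/2$ for finitely many experts [7] and for multiclass classification [10]; see [11] for mistake bounds. Recent work attains this exponent for finite policy classes using an optimization oracle [2]. For real-valued classes, the chaining bounds of [8, 12] lose in the exponent. Our construction of experts from lists of corrections follows Ben-David, Pál and Shalev-Shwartz [4].

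**Lower bounds.** Saha et al. [17] prove a lower bound in a related scalar model by dividing the horizon among many contexts. Lemma 7 uses the same division. The cost of exploring a curved set appears in [16], and a $T^{2/3}$ rate for sparse linear bandits in [14]. The exponents $1/2$ and $2/3$ also arise in the classification of finite partial monitoring games [3]. The main task here is to extract a hard instance from an arbitrary failure of the covering property.

**Projection-free optimization.** Garber and Hazan [13] obtain a linearly convergent Frank–Wolfe method by placing a neighborhood of a point of a polytope inside a small copy of the polytope. Definition 2 is an approximate version of that property.

## 2 Boosting with One Loss Value per Round

### 2.1 Setting

Let $\mathcal Y\subset\mathbb R^d$ be compact and convex, with nonempty interior and $0\in\mathcal Y$. Let $\mathcal L$ be the set of affine functions from $\mathcal Y$ to $[-1,1]$. We use the norm $\|v\|=\max_{\ell\in\mathcal L}\langle\nabla\ell,v\rangle$, whose unit ball is $\frac12(\mathcal Y-\mathcal Y)$. Its closed balls are denoted $B(z,r)$, and the Euclidean norm is denoted $|\cdot|$.

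An oblivious adversary fixes pairs $(x_t,\ell_t)\in\mathcal X\times\mathcal L$ for $t\le T$. In round $t$ the learner sees $x_t$, plays $y_t\in\mathcal Y$, and observes $\tilde\ell_t=\ell_t(y_t)+w_t$. The noise $w_t\in[-1,1]$ is i.i.d. with mean zero. For a class $\mathcal F\subset\mathcal Y^{\mathcal X}$ with convex hull $\mathrm{CH}(\mathcal F)$, the regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t}\ell_t(y_t)-\inf_{f\in \mathrm{CH}(\mathcal F)}\sum_t\ell_t(f(x_t)).$$

**Definition 1.** Let $\gamma\in(0,1]$ and $R(n)=o(n)$. A deterministic online algorithm $\mathcal A$ with predictions in $\mathcal Y$ is a *$(\gamma,R)$-weak learner* for $\mathcal F$ if, for every $n$, every $f\in\mathcal F$, and every sequence $(x_t,g_t)$ with $\|g_t\|_*\le1$,
$$\sum_{t=1}^n\langle g_t,\mathcal A(x_t)-\gamma f(x_t)\rangle\le R(n).$$

This is the notion of [6, 15], stated for all horizons. The inequality extends to $\mathrm{CH}(\mathcal F)$ by linearity. A randomized learner can be replaced by its mean prediction.

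For $\alpha\in[\frac12,1)$, let $V_\alpha(T)$ be the supremum of the minimax bandit regret over all classes that have a $(1,n^\alpha)$-weak learner. We write $V=V_{1/2}$ and $p=1/(1-\alpha)$.

**Definition 2.** The *peeling radius* $\delta(\varepsilon)$ is the supremum of those $\delta\le1$ for which every $z\in\mathbb R^d$ has a point $c\in\mathcal Y$ with
$$\mathcal Y\cap B(z,\delta)\ \subset\ \tfrac12c+\tfrac12\mathcal Y+B(0,\varepsilon).\tag{1}$$

The function $\delta$ is nondecreasing. Choosing $c$ in the left side of (1) shows that $\delta(\varepsilon)\ge\varepsilon$ for $\varepsilon\le1$.

### 2.2 Algorithm and Analysis

The booster first turns the weak learner into a finite family of rough predictors. Fix a $\frac12$-net $\mathcal N$ of the dual unit ball, of size at most $5^d$, and put
$$n(\rho)=\min\{n\ge1:R(n)\le\gamma\rho n/2\}.$$
A *$\rho$-script* is a list of fewer than $n(\rho)$ pairs $(t,g)\in[T]\times\mathcal N$. Each script runs its own copy of $\mathcal A$. In round $t$ it feeds $(x_t,g)$ to the copy for each listed pair $(t,g)$, in order. It then outputs the current value of $\mathcal A(x_t)/\gamma$.

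**Lemma 3.** There are at most $(1+5^dT)^{n(\rho)}$ $\rho$-scripts. For every $x_1,\dots,x_T$ and $f\in\mathrm{CH}(\mathcal F)$, one of them outputs a point of $B(f(x_t),\rho)$ in every round.

The second ingredient is exponential weights for linear bandits with expert advice [7].

**Lemma 4.** Suppose that $M$ oblivious experts each propose a point of $\mathcal Y$ in every round. There is a bandit algorithm whose expected regret to every expert is at most $6\sqrt{(d+1)T\ln M}$.

Let $o$ be the centroid of $\mathcal Y$. Given $\varepsilon\in(0,\frac12]$, set
$$N=\lceil\log_2(1/\varepsilon)\rceil,\qquad \varepsilon_j=2^j\varepsilon,\qquad \delta_j=\delta(\varepsilon_j)/2,\qquad \rho_j=2^{-j}\delta_j .$$
Let $c_j(z)$ be a point satisfying (1) with radius $\delta_j$ and error $\varepsilon_j$.

> **Algorithm 1: Boosting by peeling**
>
> 1. Draw $J=j$ with probability $2^{-j-1}$, for $0\le j<N$. With the remaining probability, play $o$ throughout.
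> 2. Create an expert for each tuple $(S_0,\dots,S_J)$, where $S_i$ is a $\rho_i$-script.
> 3. In each round, an expert whose scripts output $z^0,\dots,z^J$ starts from $\Phi_0(y)=y$ and computes, for $i=0,\dots,J$,
> $$c^i=c_i(\Phi_i(z^i)),\qquad \Phi_{i+1}(y)=o+\frac{2\Phi_i(y)-c^i-o}{1+(d+1)\varepsilon_i}.$$
> It proposes $c^J$.
> 4. Play the algorithm of Lemma 4 on these experts.

**Theorem 5.** Given a $(\gamma,R)$-weak learner, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le\big((d+1)N+2\big)\varepsilon T+6\sqrt{(d+1)T\ln(1+5^dT)}\ \sum_{j<N}2^{-j}\sqrt{n(\rho_j)}.$$
In particular, for $R(n)=L\sqrt n$ with $L\ge1$,
$$\mathrm{Reg}_T=O\left(\log\frac1\varepsilon\,\Big[d\varepsilon T+\frac{L\sqrt{d(d+\log T)\,T}}{\gamma\,\delta(\varepsilon)}\Big]\right).\tag{2}$$

### 2.3 Proof of Theorem 5

Fix $f\in\mathrm{CH}(\mathcal F)$. For each $i<N$, take the $\rho_i$-script given by Lemma 3. These scripts do not depend on $J$. In a given round, put $r^i=\Phi_i(f(x_t))$.

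We show by induction that $r^i\in\mathcal Y$. The map $\Phi_i$ is a homothety of ratio at most $2^i$, so $\|r^i-\Phi_i(z^i)\|\le\delta_i$. By (1), $2r^i-c^i\in\mathcal Y+B(0,2\varepsilon_i)$. The centroid satisfies $o-\mathcal Y\subset d(\mathcal Y-o)$, so $B(0,2)\subset(d+1)(\mathcal Y-o)$. Hence $r^{i+1}\in\mathcal Y$.

The definition of $\Phi_{i+1}$ now gives $\|r^i-\frac12c^i-\frac12r^{i+1}\|\le(d+1)\varepsilon_i$. Summing with weights $2^{-i}$,
$$\Big\|f(x_t)-\sum_{j<N}2^{-j-1}c^j-2^{-N}r^N\Big\|\le(d+1)N\varepsilon .$$
Since the losses are affine, the loss of $f$ is within $(d+1)N\varepsilon T$ of the loss of this mixture. Its last component contributes at most $2\varepsilon T$ to the regret.

Given $J=j$, Lemma 4 bounds the regret to the expert that proposes $c^j$, with $\ln M\le\ln(1+5^dT)\sum_{i\le j}n(\rho_i)$. Averaging over $J$ and using subadditivity of the square root proves the first bound. For (2), use $\sqrt{n(\rho)}\le3L/(\gamma\rho)$ and $\delta(\varepsilon_j)\ge\delta(\varepsilon)$. ∎

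## 3 The Characterization

Define a geometric exponent and a regret exponent by
$$a=\limsup_{\varepsilon\to0}\frac{\log\delta(\varepsilon)}{\log\varepsilon}\in[0,1],\qquad b=\limsup_{T\to\infty}\frac{\log V(T)}{\log T}.$$

**Theorem 6.** For every $d$ there is $c_d>0$ such that every convex body $\mathcal Y\subset\mathbb R^d$ satisfies
$$\frac12+c_d\,a\ \le\ b\ \le\ \min\Big\{\frac23,\ \frac12+\frac a{2+2a}\Big\}.$$
Moreover, the following are equivalent.

1. $V(T)=T^{1/2+o(1)}$.
2. For all $\gamma\in(0,1]$ and $\alpha\in[\frac12,1)$, every $(\gamma,n^\alpha)$-weak learner can be boosted to bandit regret $T^{\alpha+o(1)}$, uniformly over classes.
3. $\delta(\varepsilon)=\varepsilon^{o(1)}$.

For a general body, the theorem decides whether $b=1/2$ but only brackets $b$ otherwise. The constant we obtain is $c_d=3^{-O(d^2)}$.

### 3.1 Analysis

The hard instances use two losses $\Gamma\pm\phi$. Informative predictions are expensive, while the two comparator points are close. Closeness allows many independent contexts within a small full-information regret.

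**Lemma 7.** Let $\Gamma$ and $\phi$ be affine, and let $G,P>0$. Suppose that on $\mathcal Y$,
$$0\le\Gamma\le\tfrac14,\qquad|\phi|\le\tfrac14,\qquad|\phi|\le\tfrac12\Gamma+G,\qquad\phi^2\le P\,\Gamma+4G^2 .$$
Let $y_\pm\in\mathcal Y$ satisfy $\|y_+-y_-\|\le\rho\le\frac12$ and
$$A:=\tfrac12\big[\phi(y_+)-\phi(y_-)-\Gamma(y_+)-\Gamma(y_-)\big]>0.$$
Then $V_\alpha(T)\ge AT/2$ whenever
$$T\le\big\lfloor(2\rho)^{-p}\big\rfloor\cdot\Big\lfloor10^{-4}\min\Big\{\frac A{PG^2},\frac{A^2}{G^4}\Big\}\Big\rfloor .$$

The main step shows that a body with no such hard instances can be peeled.

**Proposition 8.** Let $\Lambda=(30d+2)\,3^{(d+1)^2}$ and $0<\eta\le1/\Lambda$. If $b<\frac12+\frac\eta5$, then $a\le2\Lambda\eta$.

The proof, in Appendix C, uses the largest subset of $\mathcal Y$ that is symmetric about a given point. Suppose that its axes separate into short and long ones. Then the section of $\mathcal Y$ along the short axes must resemble a cone, since otherwise Lemma 7 applies. Moving to the apex either changes little or greatly reduces the volume of the symmetric subset, so repeated moves soon stop. One such descent produces a point $c$ to peel. A second shows that the same $c$ works for all nearby points.

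The universal upper bound follows from standard block exploration, as in [1].

**Lemma 9.** Every convex body satisfies $V_\alpha(T)=\Omega(T^\alpha)$ and $V(T)=O(dT^{2/3})$.

### 3.2 Proof of Theorem 6

Lemma 9 gives $\frac12\le b\le\frac23$. The other upper bound is (2) with $\varepsilon=T^{-1/(2+2a)}$.

Set $c_d=1/(10\Lambda)$. If $b<\frac12+c_da$, choose $\eta$ strictly between $5(b-\frac12)$ and $a/(2\Lambda)$. Proposition 8 then gives a contradiction. This proves the displayed bounds, and that statements 1 and 3 are equivalent.

Statement 2 implies statement 1. Finally, assume statement 3 and apply Theorem 5 with $\varepsilon=T^{\alpha-1}$. Since $n(\rho)=O((\gamma\rho)^{-p})$ and $p\ge2$, the regret is at most
$$T^{o(1)}\big(\varepsilon T+\sqrt T\,\varepsilon^{1-p/2}\big)=T^{\alpha+o(1)}.\qquad∎$$

## 4 Exact Rates

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities.

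**Theorem 10.** If $\mathcal Y$ is a polytope, then $V(T)=\tilde\Theta(\sqrt T)$. For every other semialgebraic convex body, $V(T)=\Theta(T^{2/3})$.

Say that a polytope has *slack ratio* $\kappa$ if it is defined by affine inequalities $u_i\ge0$, where each $u_i$ maps the vertices into $\{0\}\cup[1/\kappa,1]$. For cubes, path polytopes of acyclic graphs, matching polytopes and matroid polytopes, $\kappa$ is at most the number of variables.

**Proposition 11.**

1. On a polytope with slack ratio $\kappa$, a $(\gamma,L\sqrt n)$-weak learner with $L\geq 1$ can be boosted to regret $\tilde O(d^2\kappa L\sqrt T/\gamma)$.
2. For every large $T$, there is a polytope with vertices in $\{-1,0,1\}^d$, where $d=O(\log T)$, on which $V(T)=\Omega(T^{2/3})$.
3. On the Euclidean ball of fixed dimension $d\ge2$, we have $V_\alpha(T)=\tilde\Theta\big(T^{\max\{\alpha,\,(3-2\alpha)/(5-4\alpha)\}}\big)$.
4. Every value $b\in[\frac12,\frac23]$ is attained by a planar convex body.

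## A Technical Lemmas

### A.1 Proof of Lemma 3

The count is immediate. We build the required script greedily. While $\|\mathcal A(x_t)/\gamma-f(x_t)\|>\rho$, feed some $g\in\mathcal N$ with $\langle g,\mathcal A(x_t)/\gamma-f(x_t)\rangle>\rho/2$. After $n=n(\rho)$ such steps, the sum in Definition 1 would exceed $\gamma\rho n/2\ge R(n)$. So fewer steps occur. ∎

### A.2 Proof of Lemma 4

Write $\hat y=(1,y)$ and $D=d+1$. By the Kiefer–Wolfowitz theorem, there is a distribution $\nu$ on $\mathcal Y$ such that $\Sigma_\nu=\mathbb E_\nu\hat y\hat y^\top$ satisfies $\hat y^\top\Sigma_\nu^{-1}\hat y\le D$ on $\mathcal Y$.

With probability $\mu$, play from $\nu$. Otherwise follow an expert drawn from the exponential weights $q_t$. Let $\Sigma_t$ be the conditional second moment of $\hat y_t$. Update the weights at rate $\mu/(2D)$ using the unbiased estimate
$$\hat\ell_t(y)=\tilde\ell_t\,\hat y^\top\Sigma_t^{-1}\hat y_t .$$
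It satisfies $|\hat\ell_t|\le2D/\mu$ and $(1-\mu)\,\mathbb E\langle q_t,\hat\ell_t^2\rangle\le4D$. The second-order bound for exponential weights therefore gives regret at most $4\mu T+2D\ln M/\mu$. Take $\mu=\sqrt{D\ln M/(2T)}$. The claim is trivial if $\mu>1$ or $M=1$. ∎

### A.3 Proof of Lemma 9

For the lower bound, take $T$ contexts and all maps from them to two points at distance $\rho=T^{\alpha-1}$. A constant prediction has regret at most $\rho n\le n^\alpha$ for $n\le T$. After reducing $\rho$ by a constant factor, the learner of Appendix B covers all $n$. Present each context once, with a loss that separates the two points and has a random sign. This forces regret $\Omega(\rho T)$.

For the upper bound, divide time into $n$ blocks of length $k=\lceil T^{1/3}\rceil$, padding with zero losses. In one uniformly random round of each block, play from $\nu$. In the other rounds, follow the weak learner without updating it. At the end of the block, feed it the sampled context and the gradient of $\hat\ell/(2D)\in\mathcal L$, where $\hat\ell$ is the estimate above with $\Sigma_t=\Sigma_\nu$. By unbiasedness, the regret is at most $2n+2Dk\sqrt n=O(dT^{2/3})$. ∎

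### A.4 Macbeath regions

Let $\mathcal P$ be the cone of affine functions that are nonnegative on $\mathcal Y$. For an interior point $m$, define
$$\|v\|_m=\max\{|\langle\nabla u,v\rangle|:u\in\mathcal P,\ u(m)=1\}.$$
The unit ball of this norm is the classical Macbeath region, centered at the origin: $M(m)=(\mathcal Y-m)\cap(m-\mathcal Y)$. Note that $u(m+v)\le2u(m)$ for $u\in\mathcal P$ and $v\in M(m)$.

Let $E(m)$ be its John ellipsoid, so that $E(m)\subset M(m)\subset\sqrt d\,E(m)$. We call the Euclidean semi-axes $\lambda_1\le\dots\le\lambda_d$ of $E(m)$ the *axes of $m$*.

**Lemma 12.**

1. There is $u_m\in\mathcal P$ with $u_m(m)=1$ and $\|y-m\|_m\le\max\{1,(d+1)u_m(y)\}$ for all $y\in\mathcal Y$.
2. Let $m'$ be interior, with $u(m')\le2u(m)$ for all $u\in\mathcal P$. Then $\lambda_i(m')\le2\sqrt d\,\lambda_i(m)$ for all $i$. If also $u(m')<u(m)/K$ for some $u\in\mathcal P$ and $K\ge2$, then $\operatorname{vol}M(m')\le4\cdot3^dK^{-1}\operatorname{vol}M(m)$.

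*Proof.* (1) Let $u_m$ be the centroid of the $d$-dimensional convex body $\{u\in\mathcal P:u(m)=1\}$. For each $u$ in this body, $u_m+(u_m-u)/d$ also belongs to it. Thus $0\le u\le(d+1)u_m$ on $\mathcal Y$, which bounds $|u(y)-1|$.

(2) We have $M(m')\subset2M(m)$, so $E(m')\subset2\sqrt d\,E(m)$. This compares the axes. For the volume, normalize $u(m)=1$. The vector $w=m'-m$ lies in $M(m)$ and has $|\langle\nabla u,w\rangle|\ge\frac12$, while $|\langle\nabla u,\cdot\rangle|<1/K$ on $M(m')$. So the translates $M(m')+(4i/K)w$, for integers $0\le i\le K/4$, are disjoint and lie in $3M(m)$. ∎

## B Proof of Lemma 7

Let $k$ and $n$ be the first and second factors in the bound on $T$. Let $\mathcal F$ consist of all maps $[k]\to\{y_+,y_-\}$.

**The weak learner.** Run online gradient descent on the segment $[y_-,y_+]$, separately for each context. After $n'$ examples its regret is at most $\min\{\rho n',\frac32\rho\sqrt{kn'}\}$. Since $k^{1-\alpha}\le1/(2\rho)$, the first term is at most $(n')^\alpha$ when $n'\le k$, and so is the second when $n'\ge k$.

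**The adversary.** Give each context at most $n$ rounds and an independent uniform sign $\xi$. Its loss is $\Gamma-\xi\phi$. The comparator that predicts $y_\xi$ has expected loss $-A$ per round.

The noise has density $\omega(w)=2\cos^2(\pi w)$ on $[-\frac12,\frac12]$. Since $\int((\sqrt\omega)')^2=\pi^2$, the two observation densities $\omega_\pm$ at a prediction $y$ satisfy
$$\int(\sqrt{\omega_+}-\sqrt{\omega_-})^2\le4\pi^2\phi(y)^2 .$$

**The learner's loss.** Fix a context with $n'\le n$ rounds, and let all sums range over these rounds. Let $\pi_\pm$ be the posterior probabilities of its sign before round $t$, and put $\mu_t=\pi_+-\pi_-$. The next increment of this martingale has conditional variance
$$4\pi_+^2\pi_-^2\int\frac{(\omega_+-\omega_-)^2}{\pi_+\omega_++\pi_-\omega_-}\ \le\ \int\frac{(\omega_+-\omega_-)^2}{\omega_++\omega_-}\ \le\ 80\,\phi(y_t)^2 .$$
With $X=\mathbb E\sum_t\Gamma(y_t)$, it follows that $\mathbb E\mu_t^2\le80(PX+4nG^2)$.

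The conditional expected loss in round $t$ is $\Gamma(y_t)-\mu_t\phi(y_t)\ge\frac12\Gamma(y_t)-G|\mu_t|$. The total expected loss on this context is therefore at least
$$\frac X2-n'G\sqrt{80PX}-18n'\sqrt n\,G^2\ \ge\ -n'\big(40nPG^2+18\sqrt n\,G^2\big)\ \ge\ -\frac{n'A}2 .$$
Summing over contexts gives regret at least $AT/2$. ∎

## C The Characterization: Proofs

All quantities are invariant under scaling, so assume that $\mathcal Y$ has Euclidean diameter at most one. Assume the hypotheses of Proposition 8. Let $\varepsilon$ be sufficiently small, and set
$$\sigma=\varepsilon^\eta,\qquad K=\sigma^{-1/3}.$$
The constants $C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $\mathcal Y$ and $\eta$, but not on $\varepsilon$.

Call $m$ *deep* if $u(m)\ge\frac\varepsilon2u(o)$ for all $u\in\mathcal P$. In that case $\lambda_1(m)\gtrsim\varepsilon$, and $\max_{\mathcal Y}u\lesssim u(m)/\varepsilon$ for all $u\in\mathcal P$.

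### C.1 Finding an apex

**Lemma 13.** Let $m$ be deep and have no axis in $(s,l)$, where $l\le1$ and $s\le\sigma^{30d}l^2$. Then there is $q\in\mathcal Y$ with $|q-m|\lesssim s$ such that
$$u(q)\le u(y)+\sigma\,(5+\|y-m\|_m)\,u(m)\tag{3}$$
for all $u\in\mathcal P$ and all $y\in\mathcal Y$ with $|y-m|\le\sigma l$.

*Proof.* Let $U$ be the span of the axes of length at most $s$. Let $\Pi$ be the orthogonal projection onto $U$, and put $Z=\mathcal Y\cap(m+U)$.

We first record a way to move points into $Z$. If $y\in\mathcal Y$, $\beta\in(0,1)$ and $(1-\beta)|y-m|\le\beta l$, then
$$y':=m+(1-\beta)\Pi(y-m)\in Z,\qquad u(y')\le(1-\beta)u(y)+2\beta u(m)\quad\text{for all }u\in\mathcal P.\tag{4}$$
Indeed, $y'=(1-\beta)y+\beta m'$, where $m'=m-\frac{1-\beta}\beta(\mathrm{Id}-\Pi)(y-m)$ lies in $m+E(m)$.

Let $q$ minimize $u_m$ on $Z$. By Lemma 12, $\|q-m\|_m\le d+1$, so $|q-m|\lesssim s$.

Fix $u\in\mathcal P$ with $u(m)=1$. Put $\zeta=\sigma^{2d+1}$ and $I=\lceil1/(\sigma\zeta)\rceil$. For $0\le i\le I$, let $z_i$ minimize
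$$\Theta_i=u_m+\frac{i}{I\sigma}\,u$$
on $Z$, taking $z_0=q$.

Suppose first that $\|z_I-q\|_m\le\sigma$. Apply (4) with $\beta=\sigma$. Since $z_I$ minimizes $u+\sigma u_m$ on $Z$,
$$u(q)\le\sigma+u(y')+\sigma u_m(y')\le u(y)+\sigma(5+\|y-m\|_m),$$
which is (3). It remains to show that $\|z_I-q\|_m>\sigma$ contradicts the assumption on $b$.

*Step 1: a nearly level chord.* Some $i$ has $\|z_{i+1}-z_i\|_m\ge\sigma/I\ge\sigma^{2d+4}$. Put $z=z_i$. The function $\Theta_i-\Theta_i(z)$ is nonnegative on $Z$, and $Z$ contains an interior point of $\mathcal Y$. By Hahn–Banach, its restriction to $m+U$ extends to some $\Gamma\in\mathcal P$. Since $\Theta_i(z)\le\Theta_i(m)\le2/\sigma$,
$$\Gamma(z)=0,\qquad\Gamma(m)\le2/\sigma,\qquad u_m\le\Gamma+2/\sigma\ \text{ on }Z.\tag{5}$$
Optimality of $z_{i+1}$ for $\Theta_{i+1}$ gives
$$\Gamma(z_{i+1})\le\zeta\,|u(z_{i+1})-u(z)|\le\zeta\,\|z_{i+1}-z\|_m .$$
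Shortening this chord gives $v\in U$ with
$$z+v\in Z,\qquad\|v\|_m=\sigma^{2d+4},\qquad\Gamma(z+v)\le\zeta\|v\|_m .$$

*Step 2: the comparator points.* Let $e_k$ be the unit vector along the $k$-th axis. Use coordinates $v_k=\langle e_k,v\rangle/\lambda_k$, so that $\|v\|_m\asymp\max_k|v_k|$. Choose $j$ to maximize $|v_j|\sigma^{-2j}$, and orient $e_j$ so that $v_j>0$. Then $\lambda_j\le s$ and $v_j\gtrsim\sigma^{2d}\|v\|_m$. Also $|v_k|\le\sigma^2v_j$ for all $k>j$.

Let $v''$ be the component of $v$ along the axes $k>j$, and put $\beta=\|v''\|_m\lesssim\sigma^2v_j$. Define
$$y_-=(1-\beta)z+\beta m,\qquad y_+=y_-+(1-\beta)(v-v'').$$
The point $y_+$ is a convex combination of $z+v$, with weight $1-\beta$, and a point of $m+M(m)$. So $y_\pm\in\mathcal Y$, and
$$\Gamma(y_\pm)\le\zeta\|v\|_m+2\beta\,\Gamma(m)\lesssim\sigma v_j .$$
Moreover, $\|y_+-y_-\|\lesssim\lambda_j\|v\|_m$, which is at most $\lambda_j$ for small $\varepsilon$.

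*Step 3: the perturbation.* For any $y\in\mathcal Y$, apply (4) with $1-\beta$ replaced by $l/2$. Lemma 12 and (5) give
$$\frac l2\,|(y-m)_j|\ \lesssim\ \|y'-m\|_m\ \lesssim\ \Gamma(y')+\frac1\sigma\ \lesssim\ \frac l2\,\Gamma(y)+\frac1\sigma .$$
Hence, for a small constant $c_0>0$, the function $\phi(y)=c_0(y-m)_j$ satisfies $|\phi|\le\frac12\Gamma+G$ and $|\phi|\le P$ on $\mathcal Y$, where
$$G=\frac1{\sigma l},\qquad P=\frac1{\lambda_j}.$$
At each point, either $|\phi|\le2G$ or $|\phi|\le\Gamma$. Thus $\phi^2\le P\Gamma+4G^2$. By Step 2, the quantity $A$ of Lemma 7 satisfies $A\asymp v_j\gtrsim\sigma^{4d+4}$. Consequently
$$Q:=\frac{AP}{G^2}\ \gtrsim\ \sigma^{4d+6}\,\frac{l^2}s\ \ge\ \sigma^{-8d-11}.$$

*Step 4: the contradiction.* Since $m$ is deep, $\max_{\mathcal Y}\Gamma\lesssim1/(\sigma\varepsilon)$ and $P\lesssim1/\varepsilon$. So Lemma 7 applies to $\varepsilon^2\Gamma$ and $\varepsilon^2\phi$, with $\rho=\lambda_j$ and with $A,G,P$ each multiplied by $\varepsilon^2$.

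For $\alpha=\frac12$, the two factors in its horizon bound have orders $P^2$ and $\varepsilon^{-4}P^{-2}Q$, and both are large. We may therefore take
$$T=\lfloor\varepsilon^{-4}\sigma^{-8d-10}\rfloor\le\varepsilon^{-5}.$$
This yields
$$V(T)\ \gtrsim\ \varepsilon^2\sigma^{4d+4}\,T\ \asymp\ \sqrt T/\sigma\ \ge\ T^{1/2+\eta/5}.$$
For small $\varepsilon$, this contradicts $b<\frac12+\frac\eta5$. The threshold on $\varepsilon$ does not depend on $m$, $s$, $l$ or $u$. ∎

### C.2 Descent

**Lemma 14.** Let $\chi\in\{3,3^{d+1}\}$. Let $H$ be a homothety with center in $\mathcal Y$ and ratio in $[\frac12,1)$, such that every point of $H\mathcal Y$ is deep. Let $y_0\in\mathcal Y$ and $s_0>0$ satisfy
$$|Hy_0-y_0|\le s_0,\qquad s_0^{\,\chi^{-d-1}}\le\sigma^{30d+1}.$$
Then there are $y^*\in\mathcal Y$, $m=Hy^*$ and $s$ with
$$s_0\le s\lesssim s_0^{\,\chi^{-d}},\qquad |y^*-y_0|+|m-y_0|\lesssim s,$$
such that the following hold for all $u\in\mathcal P$.

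1. $u(y^*)\le u(y_0)+C\sigma\,u(Hy_0)$.
2. $u(m)\le2K\,u(Hy)$ for every $y\in\mathcal Y$ with $|y-m|\le\sigma s^{1/\chi}$ and $\|y-m\|_m\le\sigma^{-1/2}$.

*Proof.* Start with $s=s_0$. For $i=0,1,\dots$, put $m_i=Hy_i$ and do the following.

- While $m_i$ has an axis in $(s,s^{1/\chi})$, replace $s$ by $s^{1/\chi}$. Call this a *jump*.
- Take $q_i$ from Lemma 13, applied at $m_i$ with $l=s^{1/\chi}$.
- If $u(m_i)\le Ku(Hq_i)$ for all $u\in\mathcal P$, stop with $y^*=y_i$. Otherwise set $y_{i+1}=q_i$ and multiply $s$ by $2\sqrt d$.

We show by induction that, during the first $\lceil4d/\eta\rceil+1$ iterations, at most $d$ jumps occur and $|y_i-m_i|+|y_i-y_0|\lesssim s$.

With at most $d$ jumps, $s\lesssim s_0^{\chi^{-d}}$. Hence $l\le\sigma^{30d}$ and $s\le l^3\le\sigma^{30d}l^2$, so Lemma 13 applies. Furthermore, $|y_i-m_i|\le\sigma l$. Since $0\le u(y_i)\le2u(m_i)$ for all $u\in\mathcal P$, we also have $\|y_i-m_i\|_{m_i}\le1$. By (3),
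$$u(q_i)\le u(y_i)+6\sigma u(m_i),\qquad u(Hq_i)\le(1+6\sigma)u(m_i).\tag{6}$$

By (6) and Lemma 12, each axis grows by a factor of at most $2\sqrt d$ from $m_i$ to $m_{i+1}$. So the number of axes of length at most $s$ never decreases. Each jump increases this number, which proves the bound on jumps. The distance bound persists because $|q_i-y_i|\lesssim s$ and the number of iterations is bounded.

Each iteration that does not stop multiplies $\operatorname{vol}M(m_i)$ by at most $C\varepsilon^{\eta/3}$, again by Lemma 12. Deep points have $\varepsilon^d\lesssim\operatorname{vol}M(m)\lesssim1$. The procedure therefore stops within the stated number of iterations.

Summing (6) proves claim 1. For claim 2, the stopping rule and (3) give
$$u(m)\le Ku(Hy)+K\sigma(5+\sigma^{-1/2})\,u(m).$$
The last coefficient is at most $\frac12$ for small $\varepsilon$. ∎

### C.3 Proof of Proposition 8

Put $r=\sigma^\Lambda\ge\varepsilon$, and fix $z\in\mathcal Y$.

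*Choosing the point to peel.* Apply Lemma 14 with
$$H_1y=(1-\varepsilon)y+\varepsilon o,\qquad y_0=z,\qquad s_0=r,\qquad \chi=3^{d+1}.$$
This is allowed because $r^{\chi^{-d-1}}=\sigma^{30d+2}$. Write $c$ for the resulting point $m$, and $s_1$ for the resulting scale. Then $l_1:=s_1^{1/\chi}\lesssim\sigma^{30d+2}$.

*Checking nearby points.* Let $y\in\mathcal Y$ satisfy $|y-z|\le r$, so that $|y-c|\le Cs_1$. Apply Lemma 14 again, with
$$H_2y'=\tfrac12(y'+c),\qquad y_0=y,\qquad s_0=Cs_1,\qquad \chi=3 .$$
All points of $H_2\mathcal Y$ are deep, because $u(c)\ge\varepsilon u(o)$. The condition on $s_0$ holds because $s_0^{3^{-d-1}}\lesssim l_1$. We obtain $y^*$, $m^*=\frac12(y^*+c)$ and a scale $s_2\lesssim l_1^3$.

We have $|c-m^*|\lesssim s_2\ll\sigma s_2^{1/3}$ and $\|c-m^*\|_{m^*}\le1$. Claim 2 of the second application, used at $c$, gives
$$u(y^*)\le2u(m^*)\le4Ku(c)\qquad\text{for all }u\in\mathcal P.$$
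Hence $\|y^*-c\|_c\le4K\le\sigma^{-1/2}$. Also $|y^*-c|\lesssim l_1^3\ll\sigma l_1$. So claim 2 of the first application can be used at $y^*$. Together with claim 1 of the second application, it gives
$$u(c)\le2Ku(H_1y^*)\le4Ku(H_1y)+CK\sigma\,u(c).$$
Thus $u(c)\le8Ku(H_1y)$ for every $u\in\mathcal P$. Since $\mathcal Y$ is the set on which all $u\in\mathcal P$ are nonnegative,
$$H_1y\in\tau c+(1-\tau)\mathcal Y\qquad\text{for all }\ 0\le\tau\le\frac1{8K}.\tag{7}$$
The point $c$ depends on $z$ but not on $y$.

*Peeling one half.* Let $n=\lceil8K\rceil$ and $\tau=1-2^{-1/n}\le1/(8K)$. Let $S_0\subset\mathcal Y$ have Euclidean diameter at most $r/2$. Define
$$S_{i+1}=\frac{H_1S_i-\tau c_i}{1-\tau},$$
where $c_i$ is the point given by (7) for some $z\in S_i$. For $i\le n$, these sets lie in $\mathcal Y$ and have diameter at most $r$.

Since $H_1$ moves points by at most $\varepsilon$, we get
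$$S_0\subset\tfrac12\bar c+\tfrac12\mathcal Y+B(0,Cn\varepsilon)$$
for a convex combination $\bar c$ of the $c_i$. As $Cn\varepsilon\le\sqrt\varepsilon$, it follows that $\delta(\sqrt\varepsilon)\gtrsim\varepsilon^{\eta\Lambda}$ for all small $\varepsilon$. Hence $a\le2\Lambda\eta$. ∎

## D Exact Rates: Proofs

### D.1 Proof of Theorem 10

**Polytopes.** Every polytope has a finite slack ratio $\kappa$. Put $\delta=1/(12(d+1)\kappa)$, and let $y_0\in S=\mathcal Y\cap B(z,\delta)$.

Write $y_0$ as a convex combination of $d+1$ vertices. Those of weight at least $1/(4d+4)$ have total weight $w\ge\frac34$. Let $c$ be their weighted mean. For each defining inequality, $u_i(y_0)\ge wu_i(c)$, and $wu_i(c)$ is either zero or at least $3\delta$.

Since $2u_i-1\in\mathcal L$, the function $u_i$ varies by at most $\delta$ on $S$. So $u_i\ge\frac23wu_i(c)\ge\frac12u_i(c)$ on $S$, which means that $S\subset\frac12c+\frac12\mathcal Y$. Therefore
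$$\delta(\varepsilon)\ge\frac1{12(d+1)\kappa}\quad\text{for all }\varepsilon.\tag{8}$$
Now apply (2) with $\varepsilon=1/T$, and Lemma 9.

**Other semialgebraic bodies.** The support function $h$ of $\mathcal Y$ is semialgebraic. By cell decomposition, it is $C^2$ on finitely many connected open sets whose union is dense. If its Hessian vanished on all of them, $h$ would be a maximum of finitely many linear functions, and $\mathcal Y$ would be a polytope. So there are $\theta$ and $w$ such that $h$ is $C^2$ near $\theta$ and $w^\top\nabla^2h(\theta)w>0$.

Let $y_0=\nabla h(\theta)$, and define
$$\Gamma(y)=\langle\theta,y_0-y\rangle,\qquad \psi(y)=\langle w,y-y_0\rangle .$$
Scale $\theta$ so that $\Gamma\le\frac14$. The function
$$g(t)=\max_{\mathcal Y}(t\psi-\Gamma)=h(\theta+tw)-h(\theta)-t\langle w,y_0\rangle$$
is of order $t^2$ near zero and is Lipschitz. So $g(t)\le Ct^2$ for all $t$, which gives $\psi^2\le4C\Gamma$ on $\mathcal Y$.

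For small $t>0$, apply Lemma 7 with
$$\phi=t\psi,\qquad y_\pm=\nabla h(\theta\pm tw),\qquad G=2Ct^2,\qquad P=4Ct^2 .$$
Then $A=\frac12(g(t)+g(-t))\asymp t^2$, and we may take $\rho\asymp t$. The lemma allows $T\asymp t^{-p-4}$, so
$$V_\alpha(T)\gtrsim T^{(p+2)/(p+4)}.\tag{9}$$
For $p=2$, this matches Lemma 9. ∎

### D.2 Proof of Proposition 11

**Part 1.** Combine (2) and (8), with $\varepsilon=1/T$.

**Part 2.** Let $\Delta\subset\mathbb R^k$ be the convex hull of $0$ and the vectors $v^i=e_i-\sum_{j<i}e_j$. With coordinates $(x_0,x)$, let
$$\mathcal Y=\operatorname{conv}\big((\{0\}\times\Delta)\cup(\{1\}\times[-1,1]^k)\big).$$
Put $\psi(x)=\sum_i2^{i-1}x_i$ and $\rho=2^{1-k}$. We have $\psi(v^i)=1$, and $e_k$ is a nonnegative combination of the $v^i$. Hence $\rho e_k\in\Delta$. Also $|\psi|\le1+2x_0/\rho$ on $\mathcal Y$.

Apply Lemma 7 with $y_-=0$, $y_+=(0,\rho e_k)$ and
$$\Gamma=x_0/4,\qquad\phi=\rho^2\psi/32,\qquad G=\rho^2/32,\qquad P=\rho^2 .$$
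Then $A=\rho^2/64$, and the lemma allows $T\asymp\rho^{-6}$, with absolute constants.

**Part 3.** Let $c$ be a point of largest norm in $S=\mathcal Y\cap B(z,\delta)$. For $y\in S$,
$$|2y-c|^2=2|y|^2-|c|^2+2|y-c|^2\le1+8\delta^2 .$$
So $\delta(\varepsilon)\ge\sqrt{\varepsilon/2}$. Theorem 5 gives regret
$$\tilde O\big(\varepsilon T+\sqrt T\max\{\varepsilon^{-p/4},\varepsilon^{1-p/2}\}\big).$$
Take $\varepsilon=\max\{T^{-2/(p+4)},T^{-1/p}\}$. The result matches (9) and Lemma 9, and $\frac{p+2}{p+4}=\frac{3-2\alpha}{5-4\alpha}$.

**Part 4.** Polygons give $b=\frac12$. For real $k\ge2$, let $\varphi$ be the piecewise linear interpolant of $x^k$ at $0$ and the points $2^{-j}$, $j\ge0$. Let
$$\mathcal Y=\{(x,w):0\le x\le1,\ \varphi(x)\le w\le2\}.$$
We show that $b=\frac12+\frac1{2k+2}$.

For the upper bound, delete the breakpoints in $(0,\varepsilon^{1/k})$. This gives a polygon within $O(\varepsilon)$ of $\mathcal Y$, whose breakpoints are at least $\varepsilon^{1/k}$ apart. Let $S$ be a subset of this polygon whose diameter $\delta$ is a small multiple of $\varepsilon^{1/k}$.

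Let $x_0$ be a breakpoint within $2\delta$ of an abscissa of $S$ if one exists, and any abscissa of $S$ otherwise. The lower boundary is then affine between $x_0$ and $2x-x_0$ for every $(x,w)\in S$. Choose $c$ with abscissa $x_0$. Place it on the lower or upper boundary if $S$ comes within height $\frac14$ of that boundary, and at a height attained in $S$ otherwise. Then $2S-c$ lies in the polygon. Thus $a\le1/k$, and Theorem 6 gives the upper bound.

For the lower bound, let $t=2^{-j}$ be small. Let $y_-$ and $y_+$ be the lower vertices at abscissae $t$ and $2t$, and let $\Gamma$ be the height above the line through them. For $x\ge4t$, we have $\Gamma\ge x^k/4$. So $\phi=t^{k-1}(x-t)/8$ satisfies the hypotheses of Lemma 7, after a constant rescaling of $\Gamma$ and $\phi$, with $A\asymp G\asymp P\asymp t^k$ and $\rho\asymp t$. Taking $T\asymp t^{-2k-2}$ gives $V(T)\gtrsim T^{(k+2)/(2k+2)}$. ∎
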